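# On Minimax Learning of Robust Individualized Decision Rules from Unbounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized decision rules (IDRs) that maximize the conditional value at risk (CVaR) are meant to guard against very poor outcomes. Qi, Pang and Liu proved the regret rate $n^{-w/(2w+1)}$ for a kernel estimator of such rules, assuming bounded outcomes and an approximation error of order $\lambda^w$. We keep their approximation condition, and work with a bounded kernel and known propensities of at least $c$. We replace bounded outcomes by an arbitrary integrable envelope for the lower tail and a bound on one quantile. We then determine the minimax regret up to absolute constants, jointly in the envelope, the CVaR level $\gamma$, $c$, $n$ and the kernel. The lower bound needs a nondegeneracy condition, which is automatic for large $n$ when $w<1$. For fixed $\gamma$ and $c$, a square-integrable envelope gives the rate $n^{-w/(1+w)}$. The earlier rate still holds for lower tails of Pareto index $3/2$, and for general kernels no smaller index suffices. A vote among three rules attains the minimax regret. For Sobolev kernels on a cube of fixed dimension, a version of the vote attains the minimax order in polynomial time.

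**Keywords and Phrases:** Conditional value at risk; Heavy tails; Individualized decision rules; Majority vote; Minimax regret

## 1 Introduction

In medicine, credit and reliability engineering, a decision is often judged by how badly things go for those who fare worst. Let $d$ be an individualized decision rule (IDR), which maps covariates to one of two treatments, and let $R(d)$ be the resulting outcome. Qi, Pang and Liu (2023) proposed to maximize the average of the lowest fraction $\gamma$ of outcomes, which is the conditional value at risk (CVaR)

$$M_{0,\gamma}(d)=\sup_{\alpha\in\mathbb R}\Big\{\alpha-\frac1\gamma\mathbf E\big[(\alpha-R(d))_+\big]\Big\}.\tag{1}$$

Their estimator minimizes a penalized nonconvex surrogate over a reproducing kernel Hilbert space (RKHS). Their main result, Theorem 4.3, assumes that outcomes are bounded and that the approximation error satisfies $\mathcal A(\lambda)\le C_1\lambda^w$ with $w\in(0,1]$. It bounds the regret by a multiple of $n^{-w/(2w+1)}$.

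This leaves three questions. First, bounded outcomes exclude the rare and severe events that motivate CVaR, so one would like to know what an unbounded lower tail costs. Second, the bound does not track $\gamma$, although small levels are of most interest. Third, the theorem concerns a global minimizer, whereas the accompanying algorithm finds stationary points. We answer the first two questions for bounded kernels. For Sobolev kernels we address the third with a different rule that is both rate optimal and computable in polynomial time.

### 1.1 Related Literature

For the mean criterion, Zhao et al. (2012) introduced outcome weighted learning, and Zhou et al. (2017) analyzed the smoothed ramp loss used here. With bounded weighted outcomes, Wang (2026) obtains rates up to $n^{-1/2}$ for convex surrogates and up to $n^{-1/3}$ for nonconvex ones. In classification with convex losses, the exponent $w/(1+w)$ and its refinements for smooth kernels are classical upper bounds (Steinwart and Christmann, 2008, Chapters 6 and 7). Our rates reduce to these exponents when outcomes are bounded and $\gamma$ is fixed.

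For criterion (1), the closest later work is Fan, Qi and Xu (2025). They allow unknown propensities and prove root-$n$ regret bounds over classes of Vapnik–Chervonenkis (VC) type. Wan, Li and Wu (2026) treat Lipschitz risk functionals over classes of finite dimension, with rates optimal up to logarithms. Burgh and Melo (2026) study the CVaR of a bounded conditional mean welfare and identify $\gamma n$ as the effective sample size, again up to logarithms. The same scaling appears in bandits (Wang, Kallus and Sun, 2023). These results do not cover the rules induced by an infinite-dimensional RKHS.

CVaR learning with heavy tails has been studied for fully observed losses by Holland and Haress (2020) and Mulumudi et al. (2026). The latter give minimax rates under moment conditions. The change of exponent at two moments is familiar from mean estimation (Devroye et al., 2016).

Our proofs borrow several ideas. We analyze a vote through level sets of the error probability, as Aden-Ali et al. (2024) did in noiseless classification. We build covers by perceptron updates, following Zhang (2002). Our polynomial-time rule uses dyadic trees in the manner of Scott and Nowak (2006) and Binev et al. (2014).

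### 1.2 Main Contributions and Outline

We assume a bounded kernel, known propensities of at least $c$, and the tail condition in Assumption 2.2. Our contributions are as follows.

1. Under the approximation condition of Qi et al., we give a formula for the minimax regret. The upper and lower bounds differ by an absolute constant, subject to a nondegeneracy condition for the lower bound.
2. Their estimator, suitably tuned and with its threshold confined to an interval, attains this order for fixed $\gamma$. A vote attains it uniformly in $\gamma$.
3. For Sobolev kernels on a cube of fixed dimension, a vote over dyadic trees attains the same order in polynomial time.

The main difficulty is that a poor rule may place most of the population below the threshold $\alpha$. The loss then has a second moment of order $\gamma^{-2}$, rather than the $\gamma^{-1}$ of a good rule. We resolve this by splitting the shortfall at a covariate-dependent level that leaves the optimal value unchanged (Lemma 4.1).

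Section 2 gives the setting and Section 3 the estimators. Section 4 states the theory, and Section 5 derives explicit rates. Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 The Robust Criterion with Unbounded Outcomes

### 2.1 Notation and Basic Settings

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,A,R)$, with $X\in\mathcal X\subset\mathbb R^p$ and $A\in\{-1,1\}$. We write $P$ and $\mathbb P_n$ for population and sample averages. The letter $C$ denotes an absolute constant that may change between occurrences. We set $\operatorname{sign}(0)=1$.

**Assumption 2.1.** The potential outcomes satisfy $R=R(A)$ and $R(a)\perp A\mid X$. The propensity score is known, and $\pi(a\mid X)\ge c$ for $a=\pm1$, where $c\in(0,1/2]$.

We abbreviate $\pi=\pi(A\mid X)$, fix $\gamma\in(0,1]$, and define the effective sample size

$$m=c\gamma n.$$

Let $L:(0,1]\to(0,\infty)$ be nonincreasing, with $C_0:=\int_0^1L(u)\,du<\infty$.

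**Assumption 2.2.** For all $u\in(0,1]$,

$$\sum_{a=\pm1}\Pr\{R(a)<-L(u)\}\le\gamma u,\qquad\text{and}\qquad\sum_{a=\pm1}\Pr\{R(a)>C_0\}\le1-\gamma.$$

Outcomes with $|R|\le C_0$ satisfy this with $L\equiv C_0$. If $\gamma<1$, every distribution whose potential outcomes have integrable negative parts satisfies it for some $L$. That integrability is necessary for (1) to be finite at both constant rules. For $\gamma<1$ the upper tail needs no moment at all.

Let $\mathcal H$ be a separable RKHS with norm $\|\cdot\|$ and a measurable kernel $K$. Throughout, we assume $0<\sup_xK(x,x)<\infty$.

### 2.2 Values and Approximation Error

For a randomized rule $q(a\mid x)$, let

$$M(q,\alpha)=\alpha-P\Big[\frac{q(A\mid X)}{\gamma\pi}(\alpha-R)_+\Big].$$

An IDR $d$ is identified with $q(a\mid x)=\mathbb I\{a=d(x)\}$. By Assumption 2.2, each concave function $M(q,\cdot)$ has a maximizer in $I=[-C_0,C_0]$. The optimal value $M^*=\max_{q,\alpha}M(q,\alpha)$ is attained by a deterministic rule. Define

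$$\operatorname{Reg}(q,\alpha)=M^*-M(q,\alpha),\qquad\operatorname{Reg}(d)=M^*-M_{0,\gamma}(d)=\min_{\alpha\in I}\operatorname{Reg}(d,\alpha).$$

Qi et al. bound the first quantity, which is the larger one.

Their surrogate $S$, with width parameter one, is the distribution function of the density $(1-|u|)_+$. Other widths amount to rescaling $K$. The function $S$ is nondecreasing and 1-Lipschitz, with $S(u)+S(-u)=1$, $S(-1/2)=1/8$ and $S(1)=1$. Hence $q_f(a\mid x)=S(af(x))$ is a randomized rule, and their approximation error is

$$\mathcal A(\lambda)=\inf_{f\in\mathcal H,\ \alpha\in I}\Big\{\operatorname{Reg}(q_f,\alpha)+\frac\lambda2\|f\|^2\Big\}.$$

### 2.3 Two Measures of Difficulty

The lower tail enters our results through

$$\rho(\theta)=\max\Big\{\int_0^1L(u)z(u)\,du:\ 0\le z\le1,\ \|z\|_2\le\theta\Big\}.\tag{2}$$

This function is concave and nondecreasing, and $C_0\min(\theta,1)\le\rho(\theta)\le C_0$. It is the $K$-functional of $L$ between $L^1$ and $L^2$. By Holmstedt (1970), up to absolute constants,

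$$\rho(\theta)\asymp\int_0^{\theta^2}L+\theta\Big(\int_{\theta^2}^1L^2\Big)^{1/2},\qquad0<\theta\le1.\tag{3}$$

The kernel enters through

$$\omega_k=\inf_{\dim G\le k}\ \sup_{x}\operatorname{dist}\big(K(x,\cdot),G\big),\qquad D(B)=\min\{k\ge1:\ B^2\omega_k^2\le k\},$$

where $G$ ranges over linear subspaces of $\mathcal H$. The $\omega_k$ are the Gelfand widths of the unit ball of $\mathcal H$ in the supremum norm, and $\omega_0^2=\sup_xK(x,x)$. Since they are nonincreasing,

$$D(B)\le1+\omega_0^2B^2,\qquad D(\sqrt j\,B)\le jD(B)\quad(j=1,2,\dots).\tag{4}$$

## 3 Statistical Estimation and Optimization

Write $S_f=S(Af(X))$ and

$$O_n(f,\alpha)=\mathbb P_n\Big[\frac{S_f}{\pi}\Big\{\frac{(\alpha-R)_+}{\gamma}-\alpha\Big\}\Big].$$

Then $\mathbf E\,O_n(f,\alpha)=-M(q_f,\alpha)$. The penalized estimator is

$$(\hat f,\hat\alpha)\in\operatorname*{argmin}_{f\in\mathcal H,\ \alpha\in I}\Big\{O_n(f,\alpha)+\frac\lambda2\|f\|^2\Big\}.\tag{5}$$

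When $|R|\le C_0$, the restriction to $I$ does not change the minimum, so (5) is the estimator of Qi et al. We never truncate the outcomes.

Our second estimator applies to any class of the following kind. We say that $\mathcal F$ **has order $k$** if every $f\in\mathcal F$ can be written as

$$f(x)=g(x)+\langle v,\varphi(x)\rangle,\qquad g\in\mathcal G,\quad\|v\|\le1.\tag{6}$$

Here $\mathcal G$ is a fixed union of at most $e^k$ linear spaces of measurable functions, each of dimension at most $k$. The map $\varphi$ is fixed and measurable, takes values in a separable Hilbert space, and satisfies $\sup_x\|\varphi(x)\|\le2\sqrt k$.

**Algorithm 1 (vote with a common threshold).** The input is a class $\mathcal F$ of order $k$.

1. Form three disjoint blocks of size $n'=\lfloor n/3\rfloor$, with empirical objectives $O^{(1)},O^{(2)},O^{(3)}$. Put $m'=c\gamma n'$. If $k>m'$, return a constant rule.
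2. Put $\theta=\sqrt{k/m'}$ and $I_\theta=I\cap\{-C_0+iC_0\theta:i=0,1,\dots\}$.
3. For each $\alpha\in I_\theta$ and each block $j$, find $\hat f_{j,\alpha}\in\mathcal F$ that minimizes $O^{(j)}(\cdot,\alpha)$ to within $C_0\theta$. Use the same measurable procedure on each block.
4. Choose $\hat\alpha\in I_\theta$ to minimize $\sum_jO^{(j)}(\hat f_{j,\alpha},\alpha)$.
5. Return the majority vote $\hat d$ of the three rules $\operatorname{sign}\hat f_{j,\hat\alpha}$.

We use two classes. The first is a ball of $\mathcal H$.

**Proposition 3.1.** *The classes $\mathcal F_k=\{f\in\mathcal H:\|f\|^2\omega_k^2\le k\}$ increase with $k$. The class $\mathcal F_k$ has order $k$, and $\mathcal F_{D(B)}$ contains the ball of radius $B$.*

For the second, let $\mathcal X=[0,1]^p$ and $s>p/2$. A dyadic partition is obtained from $\mathcal X$ by repeatedly dividing a cube into $2^p$ equal cubes. Let $\mathcal G_N$ consist of the functions that are polynomials of degree less than $s$ on each cube of some dyadic partition with at most $N$ cubes. Let $J$ be the dimension of the space of these polynomials.

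**Proposition 3.2.** *The class $\mathcal G_N$ has order $(J+2)N$. For fixed $p$ and $s$, Algorithm 1 on $\mathcal G_N$ needs a number of arithmetic operations polynomial in $n$.*

## 4 Analysis of Statistical Convergence

Assumptions 2.1 and 2.2 are in force throughout this section.

### 4.1 Excess Value Decomposition

For a function $\tau=\tau(X,A)$ with values in $I$, set

$$U_\alpha=\frac{(\alpha\wedge\tau-R)_+}{\gamma\pi},\qquad V_\alpha=\frac{(\alpha-R\vee\tau)_+}{\gamma\pi},\qquad\mathcal E(q,\alpha)=M^*-\alpha+P[q(A\mid X)U_\alpha].$$

Since $U_\alpha+V_\alpha=(\alpha-R)_+/(\gamma\pi)$,

$$\operatorname{Reg}(q,\alpha)=\mathcal E(q,\alpha)+P[q(A\mid X)V_\alpha].\tag{7}$$

For $\alpha\in I$, both $U_\alpha-U_{-C_0}$ and $V_\alpha$ are nondecreasing in $\alpha$ and lie between $0$ and $2C_0/(\gamma\pi)$.

**Lemma 4.1.** *There is a measurable $\tau$ such that $P[U_{C_0}-U_{-C_0}]\le4C_0$ and $\mathcal E(q,\alpha)\ge0$ for all randomized rules $q$ and all $\alpha\in I$.*

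We fix this $\tau$, which is used only in the analysis. Both terms in (7) are now nonnegative. The first has an envelope of small mean, shared by all rules and thresholds. The second is the mean of a nonnegative loss that vanishes at the optimum, so it behaves like an error rate in noiseless classification.

### 4.2 Convergence Rate

Define

$$r(k)=\rho\big(\sqrt{k/m}\big)+C_0\frac km\log\Big(e+\frac{cn}k\Big).$$

**Theorem 4.1.** *There is an absolute constant $\kappa$ with the following properties.*

*(a) If $B>0$ and $\lambda\ge\kappa r(D(B))/B^2$, then estimator (5) satisfies*

$$\mathbf E\operatorname{Reg}(\operatorname{sign}\hat f,\hat\alpha)\le16\mathcal A(\lambda)+Cr(D(B)).$$

*If also $|R|\le C_0$, then for each integer $t\ge1$, with probability at least $1-3e^{-t}$, this regret is at most $32\mathcal A(\lambda)+C\{r(D(B))+r(t)\}$.*

*(b) If $(\hat f,\hat\alpha)$ instead minimizes $O_n(f,\alpha)+\kappa r(D(\|f\|))$ over $\mathcal H\times I$ to within $r(1)$, then*

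$$\mathbf E\operatorname{Reg}(\operatorname{sign}\hat f,\hat\alpha)\le C\inf_{f\in\mathcal H,\ \alpha\in I}\{\operatorname{Reg}(q_f,\alpha)+r(D(\|f\|))\}.$$

Part (b) requires no knowledge of the approximation error. Blanchard, Bousquet and Massart (2008) similarly obtained adaptive support vector machines from a penalty lighter than $\|f\|^2$.

Voting removes the logarithmic term in $r$.

**Theorem 4.2.** *If $\mathcal F$ has order $k$, then Algorithm 1 satisfies*

$$\mathbf E\operatorname{Reg}(\hat d)\le C\Big\{\inf_{f\in\mathcal F,\ \alpha\in I}\operatorname{Reg}(q_f,\alpha)+\rho\big(\sqrt{k/m}\big)\Big\}.$$

### 4.3 Minimax Regret

Fix $C_1>0$ and $w\in(0,1]$. Let $\mathcal P$ be the set of distributions that satisfy Assumptions 2.1 and 2.2 and have $\mathcal A(\lambda)\le C_1\lambda^w$ for all $\lambda>0$. Put

$$B_\varepsilon=\big(C_1^{1/w}\varepsilon^{1-1/w}\big)^{1/2},\qquad\mathcal R_n=\inf_{\varepsilon>0}\Big\{\varepsilon+\rho\Big(\sqrt{\frac{D(B_\varepsilon)}{c\gamma n}}\Big)\Big\}.\tag{8}$$

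The following is our main result. The tuning parameters in it depend only on $n$ and the quantities that define $\mathcal P$.

**Theorem 4.3.**

*(a) For a suitable $k$, Algorithm 1 on $\mathcal F_k$ satisfies $\sup_{\mathcal P}\mathbf E\operatorname{Reg}(\hat d)\le C\mathcal R_n$.*

*(b) If $\omega_0B_{\mathcal R_n}\ge1$, then every estimated IDR satisfies $\sup_{\mathcal P}\mathbf E\operatorname{Reg}(\hat d)\ge\mathcal R_n/1024$.*

*(c) If $\mathcal R_n<C_0/2$, then for a suitable $\lambda$, estimator (5) satisfies*

$$\sup_{\mathcal P}\mathbf E\operatorname{Reg}(\operatorname{sign}\hat f,\hat\alpha)\le C\mathcal R_n\Big\{1+\frac{\mathcal R_n}{C_0}\log\frac1\gamma\Big\}.$$

*(d) Suppose that $\mathcal H$ is the Sobolev space $H^s([0,1]^p)$, $s>p/2$, with an equivalent norm. For a suitable $N$, the polynomial-time rule of Proposition 3.2 satisfies $\sup_{\mathcal P}\mathbf E\operatorname{Reg}(\hat d)\le C_K\mathcal R_n$, where $C_K$ depends only on the kernel.*

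**Remark 4.1.** By (3), $\mathcal R_n\to0$ as $n\to\infty$. Hence the condition in (c) holds for large $n$, and so does the condition in (b) when $w<1$. For $w=1$, the condition in (b) reads $C_1\omega_0^2\ge1$. It ensures that a decision function of the permitted norm can reach the value one somewhere.

## 5 Illustrative Examples

A lower tail of Pareto index $\nu>1$, meaning $\sum_a\Pr\{R(a)<-y\}\le y^{-\nu}$ for $y>0$, corresponds to $L(u)=(\gamma u)^{-1/\nu}$. We let $\nu=\infty$ denote the bounded case $L\equiv1$.

**Corollary 5.1.** *Let $L(u)=(\gamma u)^{-1/\nu}$ with $\nu\in(1,\infty]$ and $\nu\ne2$, and put $\beta=\min\{1/2,\,1-1/\nu\}$. Suppose that $D(B)\asymp1+B^{2\zeta}$ for some $\zeta\in[0,1]$. Whenever $\gamma^{-1/\nu}m^{-\beta}\le1$,*

$$\mathcal R_n\asymp\big\{\gamma^{-1/\nu}(c\gamma n)^{-\beta}\big\}^{\frac{w}{w+(1-w)\zeta\beta}},\tag{9}$$

*with constants independent of $n$, $\gamma$ and $c$. The upper bound with $\zeta=1$ holds for every bounded kernel. The hypothesis on $D$ holds with $\zeta=1$ for the Gaussian kernel on $\mathbb R^p$, with $\zeta=p/(2s)$ for $H^s([0,1]^p)$, and with $\zeta=0$ for finite-dimensional $\mathcal H$.*

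For fixed $\gamma$ and $c$, Theorem 4.3(c) therefore gives the following rates for estimator (5) and any bounded kernel.

| Lower tail | Regret rate |
|---|---|
| Bounded, or index $\nu>2$ | $n^{-w/(1+w)}$ |
| Index $1<\nu<2$ | $n^{-w(\nu-1)/(\nu-1+w)}$ |
| In particular, index $\nu=3/2$ | $n^{-w/(2w+1)}$ |

No estimator improves these rates for the Gaussian kernel on $\mathbb R^p$, provided $C_1\ge1$ when $w=1$. Thus the rate that Qi et al. derived for bounded outcomes is, for this kernel, the minimax rate at index $3/2$, where the variance may be infinite.

The first row extends to every square-integrable $L$, since $\rho(\theta)\le\theta\|L\|_2$. At $\nu=2$, (3) gives $\rho(\theta)\asymp\gamma^{-1/2}\theta\sqrt{\log(e/\theta)}$. For a Gaussian lower tail, $L(u)=\sqrt{\log\{e/(\gamma u)\}}$, it gives $\rho(\theta)\asymp\theta\sqrt{\log(e/\gamma)}$.

## 6 Discussion and Extensions

Formula (8) separates the sources of difficulty. The CVaR level and the design determine the effective sample size, the kernel determines an effective dimension, and the lower tail converts their ratio into regret.

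Some questions remain open. We do not know whether the factor involving $\log(1/\gamma)$ in Theorem 4.3(c) is necessary for estimator (5). Our tuning uses the envelope $L$, and we have not studied adaptation to it. The degree of the polynomial running time grows quickly with $p$ and $s$, so Theorem 4.3(d) is a theoretical guarantee, and we make no computational claim for general kernels. Estimated propensities would also need further work.

## Appendix: Proofs

By separability, and continuity of the empirical terms, the suprema of the processes below may be restricted to countable sets.

We use the following fact repeatedly. If $\Phi$ is a nonnegative affine function of a randomized rule and $0<\eta<1$, then

$$q\ge\eta q'\ \text{pointwise}\quad\Longrightarrow\quad\Phi(q')\le\Phi(q)/\eta.\tag{10}$$

Indeed, $q=\eta q'+(1-\eta)q''$ for a randomized rule $q''$.

Put $Y=(-C_0-R)_+$. Since $C_0\ge L(1)$, Assumption 2.2 gives $P[\mathbb I(Y>y)/\pi]\le\gamma\,\mathrm{Leb}\{u:L(u)>y\}$ for $y\ge0$. Hence, for every continuous nondecreasing $h$ with $h(0)=0$,

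$$P\big[h(Y)/(\gamma\pi)\big]\le\int_0^1h(L(u))\,du.\tag{11}$$

In particular $M(q,-C_0)\ge-2C_0$. Since $M^*\le C_0$, every IDR has $\operatorname{Reg}(d)\le3C_0$.

### A.1 Proofs of Propositions 3.1 and 3.2

*Proposition 3.1.* The inclusions follow from the definitions. If $\omega_k>0$, choose a subspace $G$ of dimension at most $k$ with $\sup_x\operatorname{dist}(K(x,\cdot),G)\le2\omega_k$. Let $\Pi$ be the projection onto $G^\perp$. Then (6) holds with

$$g=f-\Pi f,\qquad v=\omega_k\Pi f/\sqrt k,\qquad\varphi(x)=\sqrt k\,\Pi K(x,\cdot)/\omega_k.$$

If $\omega_k=0$, then $\dim\mathcal H\le k$, and we take $\mathcal G=\mathcal H$ and $\varphi=0$. To see the dimension bound, suppose that $k+1$ functions $K(x_i,\cdot)$ were independent. For any $G$ of dimension at most $k$, their span would contain a unit vector $f\perp G$. The quantity $\max_i|f(x_i)|$ is bounded away from zero on the unit sphere of that span, which would give $\omega_k>0$. ∎

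*Proposition 3.2.* A dyadic partition with at most $N$ cubes is a tree with fewer than $2N$ nodes, so there are at most $4^N$ such partitions. Each gives a linear space of dimension at most $JN$. This proves the claim about the order, with $\varphi=0$.

For the running time we may assume $N\le n$, since otherwise the algorithm stops at Step 1. For fixed $\alpha$, the objective has the form $\sum_ic_iS(A_ig(X_i))$. If $\xi$ has distribution function $S$, this equals

$$\mathbf E_\xi\sum_ic_i\,\mathbb I\{A_i(g(X_i)+\xi)>0\}.$$

The class $\mathcal G_N$ is closed under adding constants and under scaling. So the minimum over $\mathcal G_N$ equals the least cost of a strict sign pattern realized by $\mathcal G_N$, and a large multiple of a realizing function attains it.

This cost is additive over cubes. On one cube, the strict patterns correspond to the open cells of an arrangement of at most $n$ hyperplanes in $\mathbb R^J$. For fixed $J$, these cells and a point in each can be listed in polynomial time (Edelsbrunner, O'Rourke and Seidel, 1986).

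At most $n(N+1)$ dyadic cubes of depth at most $N$ contain an observation, and all other cubes have zero cost. Process the occupied cubes from the deepest upward. For each cube and each budget $j\le N$, compare leaving the cube undivided with the best allocation of $j$ leaves among its $2^p$ children. This finds the exact minimum in polynomial time. Finally, $|I_\theta|\le3\sqrt n$. ∎

### A.2 Proof of Lemma 4.1

Let

$$\mu_a(x,\alpha)=\mathbf E\{(\alpha-R)_+\mid X=x,A=a\},\qquad\mu_*=\min_a\mu_a,\qquad h(\alpha)=\mathbf E\mu_*(X,\alpha).$$

Outside a null set of $x$, these functions are finite, continuous and nondecreasing in $\alpha$. Also, $M^*=\max_{\alpha\in I}\{\alpha-h(\alpha)/\gamma\}$. Define

$$\bar\alpha=\max\{\alpha\in I:h(\alpha)\le h(-C_0)+2C_0\gamma\},\qquad\ell(x)=\mu_*(x,\bar\alpha)-\mu_*(x,-C_0),$$

$$\tau(x,a)=\max\{\alpha\in I:\mu_a(x,\alpha)\le\mu_a(x,-C_0)+\ell(x)\}.$$

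The sets $\{\tau\ge\alpha\}$ are measurable, so $\tau$ is measurable. By continuity, for $\alpha\in I$,

$$\mu_a(x,\alpha\wedge\tau)=\min\{\mu_a(x,\alpha),\ \mu_a(x,-C_0)+\ell(x)\}\ge\mu_*(x,\alpha\wedge\bar\alpha).$$

The equality gives $P[U_{C_0}-U_{-C_0}]\le2\mathbf E\ell(X)/\gamma\le4C_0$. The inequality gives

$$\mathcal E(q,\alpha)\ge M^*-\alpha+h(\alpha\wedge\bar\alpha)/\gamma.$$

For $\alpha\le\bar\alpha$, the right side is nonnegative by the formula for $M^*$. If $\alpha>\bar\alpha$, then $\bar\alpha<C_0$, so $h(\bar\alpha)=h(-C_0)+2C_0\gamma$. In that case

$$\alpha-h(\bar\alpha)/\gamma\le-C_0-h(-C_0)/\gamma\le M^*.\qquad∎$$

### A.3 Deviation Inequalities

In this subsection $\mathcal F$ has order $k$, $\theta=\sqrt{k/m}$, and suprema run over $\mathcal F\times I$. A *monotone family with envelope $\bar W$* is a family of functions $0\le W_\alpha(z)\le\bar W(z)$ that are continuous and nondecreasing in $\alpha$.

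**Lemma A.1.** *For every monotone family,*

$$\mathbf E\sup|(\mathbb P_n-P)[S_fW_\alpha]|\le C(kP\bar W^2/n)^{1/2}.$$

*Proof.* We use three standard results. Distances in $\mathbb R^n$ are Euclidean, $\xi$ is a standard Gaussian vector, and $\epsilon$ is a Rademacher vector.

(i) *Majorizing measures* (Talagrand, 2014, Chapter 2). A bounded set $\mathcal T'\subset\mathbb R^n$ has subsets $\mathcal T_j'$ with $|\mathcal T_j'|\le2^{2^j}$ and

$$\sup_{t\in\mathcal T'}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,\mathcal T_j')\le C\,\mathbf E\sup_{t\in\mathcal T'}\langle\xi,t\rangle.$$

(ii) *Generic chaining* (same chapter). If $\mathcal T$ and $\mathcal T_j$, $j\ge j_0$, lie in the centered ball of radius $\sigma$, and $\log|\mathcal T_j|\le C2^j$, then

$$\mathbf E\sup_{t\in\mathcal T}|\langle\epsilon,t\rangle|\le C\Big\{2^{j_0/2}\sigma+\sup_{t\in\mathcal T}\sum_{j\ge j_0}2^{j/2}\operatorname{dist}(t,\mathcal T_j)\Big\}.$$

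(iii) *VC covering* (van der Vaart and Wellner, 1996, Section 2.6). Let $h$ be fixed and let $g$ range over a linear space of dimension at most $k$. For every probability measure $Q$ and every $\eta\in(0,1)$, the functions $S(a\{g(x)+h(x)\})$ have an $\eta$-net in $L^2(Q)$ of size at most $(C/\eta)^{Ck}$.

Fix the sample, write $\bar W_i=\bar W(Z_i)$, and suppose that $\sigma^2=\sum_i\bar W_i^2>0$. Let $\mathcal T$ be the set of vectors $(S_f(Z_i)W_\alpha(Z_i))_i$. By symmetrization and Jensen's inequality, it suffices to show that $\mathbf E_\epsilon\sup_{\mathcal T}|\langle\epsilon,t\rangle|\le C\sqrt k\,\sigma$.

Apply (i) to $\mathcal T'=\{(\bar W_i\langle v,\varphi(X_i)\rangle)_i:\|v\|\le1\}$. Its Gaussian supremum is $\mathbf E\|\sum_i\xi_i\bar W_i\varphi(X_i)\|\le2\sqrt k\,\sigma$.

Let $j_0$ be the least integer with $2^{j_0}\ge k$, and put $\eta_j=\exp(-2^j/k)$ for $j\ge j_0$. For each point of $\mathcal T_j'$, fix a vector $v$ that generates it. Apply (iii) at radius $\eta_j$ to each space in $\mathcal G$, with $h=\langle v,\varphi\rangle$ and with $Q$ putting mass $\bar W_i^2/\sigma^2$ on $Z_i$.

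The vectors $\mathbf W_\alpha=(W_\alpha(Z_i))_i$ have an $\eta_j\sigma$-net of size at most $1+\eta_j^{-2}$. This is because $|\mathbf W_\alpha-\mathbf W_{\alpha'}|^2\le|\mathbf W_\alpha|^2-|\mathbf W_{\alpha'}|^2$ for $\alpha\ge\alpha'$.

Coordinatewise products of these nets form sets $\mathcal T_j$ with $\log|\mathcal T_j|\le C2^j$. Let $t\in\mathcal T$ come from $f=g+\langle v,\varphi\rangle$, and let $t'\in\mathcal T'$ come from the same $v$. Since $S$ is 1-Lipschitz and bounded by one,

$$\operatorname{dist}(t,\mathcal T_j)\le\operatorname{dist}(t',\mathcal T_j')+2\eta_j\sigma.$$

Now apply (ii), noting that $\sum_{j\ge j_0}2^{j/2}\eta_j\le C\sqrt k$. ∎

Define

$$\Delta=\sup\big\{(P-\mathbb P_n)[S_f(U_\alpha-\alpha/\pi)]\big\}_+.$$

Since $P[S_f/\pi]=1$, we have on $\mathcal F\times I$

$$\mathcal E(q_f,\alpha)+\mathbb P_n[S_fV_\alpha]\le O_n(f,\alpha)+M^*+\Delta.\tag{12}$$

**Lemma A.2.** *For $t\ge1$, $\Pr\big[\Delta>Ct\{\rho(\theta)+C_0\theta^2\}\big]\le e^{-tk}$. In particular, $\mathbf E\Delta\le C\rho(\theta)$ when $\theta\le1$.*

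*Proof.* If $\theta<1$, choose $T>0$ with $\|\min(1,L/T)\|_2=\theta$, which is possible by continuity. Taking $z=\min(1,L/T)$ in (2) gives

$$\|(L-T)_+\|_1+\theta\|L\wedge T\|_2\le\rho(\theta),\qquad T\theta^2=\theta\|L\wedge T\|_2.\tag{13}$$

If $\theta\ge1$, then (13) holds with $T=0$. Write

$$U_\alpha=\frac{(Y-T)_+}{\gamma\pi}+\frac{Y\wedge T}{\gamma\pi}+(U_\alpha-U_{-C_0}).$$

The first term is nonnegative, so by (11) it contributes at most $\|(L-T)_+\|_1$ to $\Delta$.

After that term is removed, the class has envelope $F=(Y\wedge T)/(\gamma\pi)+U_{C_0}-U_{-C_0}+C_0/\pi$. By (11) and Lemma 4.1,

$$PF^2\le C\,\frac{\|L\wedge T\|_2^2+C_0^2}{c\gamma},\qquad\|F\|_\infty\le\frac{T+3C_0}{c\gamma}.$$

Let $\Delta'$ be the supremum of the absolute empirical process over this class. Lemma A.1, applied to each of its three terms, gives $\mathbf E\Delta'\le C(kPF^2/n)^{1/2}$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-tk}$,

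$$\Delta'\le C\big\{\mathbf E\Delta'+(tkPF^2/n)^{1/2}+tk\|F\|_\infty/n\big\}.$$

The lemma follows from (13) and $C_0\theta\le\rho(\theta)+C_0\theta^2$. ∎

**Lemma A.3.** *For a monotone family with $\bar W\le b:=2C_0/(c\gamma)$, let*

$$\Gamma=\sup\big\{P[\mathbb I(Af(X)\ge0)W_\alpha]-16\,\mathbb P_n[S_fW_\alpha]\big\}_+.$$

*Then*

$$\log\mathbf E\exp\Big(\frac{m\Gamma}{8C_0}\Big)\le Ck\log\Big(e+\frac{P\bar W}{C_0\theta^2}\Big).$$

*Proof.* Take an independent second sample $Z_1',\dots,Z_n'$. Attach an independent uniform variable $\xi$ on $(0,1)$ to each of the $2n$ observations, and put $J_\alpha=\mathbb I(b\xi<W_\alpha)$.

We have $m/(8C_0)=n/(4b)$ and $8S(u)\ge\mathbb I(u\ge-1/2)$. By Jensen's inequality, $\mathbf E\exp\{m\Gamma/(8C_0)\}$ is at most

$$1+\mathbf E\sup\exp\sum_{i=1}^n\Big\{\tfrac14\mathbb I(A_i'f(X_i')\ge0)J_{\alpha,i}'-\tfrac12\mathbb I(A_if(X_i)\ge-\tfrac12)J_{\alpha,i}\Big\}.\tag{14}$$

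Call an observation active if $b\xi<\bar W$, and let $N$ be the number of active observations. We construct a set $\mathcal U$ of binary vectors, indexed by the $2n$ observations and not depending on their order. For each $(f,\alpha)$, it will contain a vector $u$ with

$$\mathbb I(af(x)\ge0)J_\alpha\le u\le\mathbb I(af(x)\ge-\tfrac12)J_\alpha\quad\text{at all observations}.\tag{15}$$

Write $f$ as in (6) and start from $v'=0$. While some active $x$ has $|\langle v-v',\varphi(x)\rangle|>1/4$, add $\pm\varphi(x)/(16k)$ to $v'$, using the sign of that inner product. Each step lowers $\|v-v'\|^2$ by at least $1/(32k)-1/(64k)$. The procedure therefore stops within $64k$ steps, and it has at most $\binom{2N+64k}{64k}$ possible outputs.

The vector $u=\mathbb I\big(a\{g(x)+\langle v',\varphi(x)\rangle\}\ge-1/4\big)J_\alpha$ satisfies (15). For fixed $v'$ and a fixed space in $\mathcal G$, its first factor ranges over a class of VC dimension at most $k$. By Sauer's lemma, this factor takes at most $\binom{N+k}{k}$ patterns on the active observations. By monotonicity, $J_\alpha$ takes at most $N+1$ patterns. Hence

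$$|\mathcal U|\le\{e(1+N/k)\}^{67k}.$$

Condition on the unordered pairs in (14), and average over independent swaps within pairs. For $u,u'\in\{0,1\}$,

$$\tfrac12\big(e^{u'/4-u/2}+e^{u/4-u'/2}\big)\le1.$$

So (14) is at most $1+\mathbf E|\mathcal U|$.

The count $N$ is binomial with mean $\bar N=2nP\bar W/b=kP\bar W/(C_0\theta^2)$. Put $y=67+\bar N/k$. Since $1+N/k\le ye^{N/(ky)}$ and $67/y\le1$,

$$\mathbf E|\mathcal U|\le(ey)^{67k}\,\mathbf Ee^{67N/y}\le(ey)^{67k}e^{134k}.$$

Taking logarithms finishes the proof. ∎

### A.4 Proof of Theorem 4.1

The function $r$ is concave and nondecreasing, with $r(0+)=0$. It is therefore subadditive.

Take $\mathcal F=\mathcal F_k$, and take $W_\alpha=V_\alpha$ in Lemma A.3, so that $P\bar W\le4C_0/\gamma$. We have

$$\mathbb I\{a=\operatorname{sign}f(x)\}\le\mathbb I\{af(x)\ge0\}\le2S(af(x)).$$

By (7), Lemma 4.1, (10) and (12),

$$\begin{aligned}\operatorname{Reg}(\operatorname{sign}f,\alpha)&\le2\mathcal E(q_f,\alpha)+16\,\mathbb P_n[S_fV_\alpha]+\Gamma\\&\le16\{O_n(f,\alpha)+M^*\}+16\Delta+\Gamma.\end{aligned}$$

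By Lemmas A.2 and A.3, there is an absolute constant $\kappa$ such that $16\Delta+\Gamma\le\kappa r(k)$ with probability at least $1-2e^{-k}$.

For an integer $t\ge1$, take a union bound over $k>t$, and note that $f\in\mathcal F_{D(\|f\|)+t}$. We obtain, on all of $\mathcal H\times I$,

$$\operatorname{Reg}(\operatorname{sign}f,\alpha)\le16\{O_n(f,\alpha)+M^*\}+\kappa r(D(\|f\|))+\Theta,\tag{16}$$

where $\Theta\ge0$ and $\Pr\{\Theta>\kappa r(t)\}\le2e^{-t}$ for every such $t$. Since $r(t)\le tr(1)$, we have $\mathbf E\Theta\le Cr(1)$.

For part (b), apply (16) to the estimator and compare its objective with that of a fixed pair $(f_0,\alpha_0)$. Then use $\mathbf E\{O_n(f_0,\alpha_0)+M^*\}=\operatorname{Reg}(q_{f_0},\alpha_0)$.

For part (a), (4) gives

$$\kappa r(D(\|f\|))\le\kappa r(D(B))(1+\|f\|^2/B^2)\le\kappa r(D(B))+\lambda\|f\|^2.$$

Hence, for every fixed $(f_0,\alpha_0)$,

$$\operatorname{Reg}(\operatorname{sign}\hat f,\hat\alpha)\le16\Big\{O_n(f_0,\alpha_0)+M^*+\frac\lambda2\|f_0\|^2\Big\}+\kappa r(D(B))+\Theta.$$

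Taking expectations and then the infimum proves the first claim.

Now suppose that $|R|\le C_0$. Choose $(f_0,\alpha_0)$ within $r(1)$ of the infimum defining $\mathcal A(\lambda)$, and put $e_0=\operatorname{Reg}(q_{f_0},\alpha_0)$. The variable $S_{f_0}(\alpha_0-R)_+/(\gamma\pi)$ lies in $[0,b]$ and has mean $\alpha_0-M^*+e_0\le3C_0+e_0$. So the summands of $O_n(f_0,\alpha_0)$ are bounded by $2b$ and have variance at most $Cb(C_0+e_0)$. Bernstein's inequality gives $O_n(f_0,\alpha_0)+M^*\le2e_0+Cr(t)$ with probability at least $1-e^{-t}$. This proves the second claim. ∎

### A.5 Proof of Theorem 4.2

If $k>m'$, then $k/m\ge1/5$, and the claim follows from $\operatorname{Reg}\le3C_0$. Otherwise $\theta=\sqrt{k/m'}\le1$ and $m'\ge m/5$, so it suffices to prove the bound with $\rho(\theta)$. We apply the lemmas of Section A.3 to single blocks. Note that $|I_\theta|\le3/\theta$ and $C_0\theta\le\rho(\theta)$.

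*Step 1: the first term of (7).* Fix $(f_0,\alpha_0)\in\mathcal F\times I$, and put $e_0=\operatorname{Reg}(q_{f_0},\alpha_0)$. Round $\alpha_0$ down to $\alpha_1\in I_\theta$. This raises the regret by at most $C_0\theta$, because $M(q,\cdot)$ has slope at most one. Define

$$t_{j,\alpha}=\mathbb P^{(j)}[S_{\hat f_{j,\alpha}}V_\alpha],\qquad\Xi=\sum_{j=1}^3\{O^{(j)}(f_0,\alpha_1)+M^*+C_0\theta+\Delta^{(j)}\},$$

where superscripts indicate the block. By (12) and the choice of $\hat\alpha$,

$$\sum_{j=1}^3\{\mathcal E(q_{\hat f_{j,\hat\alpha}},\hat\alpha)+t_{j,\hat\alpha}\}\le\Xi.\tag{17}$$

All terms on the left are nonnegative. Lemma A.2 gives $\mathbf E\Xi\le3e_0+C\rho(\theta)$.

The average of the three rules $q_{\hat f_{j,\hat\alpha}}$ assigns probability at least $1/3$ to $\hat d(x)$. By (10), it follows that $\mathcal E(\hat d,\hat\alpha)\le\Xi$.

*Step 2: level sets of the error probability.* Fix $\alpha\in I_\theta$, and let $Q_\alpha$ be the finite measure $V_\alpha\,dP$. Put

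$$E_{j,\alpha}=\begin{cases}\{z:a\hat f_{j,\alpha}(x)\ge0\}&\text{if }t_{j,\alpha}\le C_0,\\ \emptyset&\text{otherwise.}\end{cases}$$

These three random sets are independent and identically distributed. Let $\eta_\alpha(z)=\Pr(z\in E_{1,\alpha})$.

For a deterministic set $H$, apply Lemma A.3 to the single function $V_\alpha\mathbb I_H$. This gives variables $\Gamma_{j,\alpha}(H)\ge0$ with

$$Q_\alpha(E_{j,\alpha}\cap H)\le16\min(t_{j,\alpha},C_0)+\Gamma_{j,\alpha}(H),\tag{18}$$

$$\log\mathbf E\exp\Big\{\frac{m'\Gamma_{j,\alpha}(H)}{8C_0}\Big\}\le Ck\log\Big\{e+\frac{Q_\alpha(H)}{C_0\theta^2}\Big\}.\tag{19}$$

Take $H=\{\eta_\alpha>u\}$ with $0<u\le1$, and put $y=Q_\alpha(H)/C_0$. Taking expectations in (18) and using (19),

$$uy\le16+C\theta^2\log(e+y/\theta^2)\le C\log(e+y)\le C\max(1,y^{1/3}).$$

The second inequality holds because $x\log(e+y/x)$ increases in $x$. Consequently,

$$Q_\alpha(\eta_\alpha>u)\le CC_0u^{-3/2}.$$

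For $H_\alpha=\{\eta_\alpha>\theta^4\}$, this gives

$$Q_\alpha(H_\alpha)\le CC_0\theta^{-6},\qquad\int_{H_\alpha^c}\eta_\alpha^2\,dQ_\alpha\le\int_0^{\theta^4}2u\,Q_\alpha(\eta_\alpha>u)\,du\le CC_0\theta^2.\tag{20}$$

*Step 3: all thresholds at once.* Set

$$\Gamma^*=\max_{j,\ \alpha\in I_\theta}\Gamma_{j,\alpha}(H_\alpha),\qquad\Omega=\sum_{\alpha\in I_\theta}\sum_{j<l}Q_\alpha(E_{j,\alpha}\cap E_{l,\alpha}\cap H_\alpha^c).$$

The maximum has at most $9/\theta$ terms. By (19) and (20),

$$\mathbf E\Gamma^*\le CC_0\theta^2\log(e/\theta)\le CC_0\theta.$$

By independence at each fixed $\alpha$ and by (20), $\mathbf E\Omega\le(9/\theta)\,CC_0\theta^2\le CC_0\theta$.

*Step 4: the second term of (7).* Suppose that $\Xi\le C_0$. Then (17) gives $t_{j,\hat\alpha}\le C_0$ for all $j$. So every $z$ with $a=\hat d(x)$ belongs to at least two of the sets $E_{j,\hat\alpha}$. Splitting according to $H_{\hat\alpha}$, and using (17) and (18),

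$$Q_{\hat\alpha}\{a=\hat d(x)\}\le16\Xi+3\Gamma^*+\Omega.$$

With (7) and Step 1, this gives $\operatorname{Reg}(\hat d)\le17\Xi+3\Gamma^*+\Omega$. The same bound holds when $\Xi>C_0$, since $\operatorname{Reg}(\hat d)\le3C_0$. Taking expectations completes the proof. ∎

### A.6 Proof of Theorem 4.3

*Upper bounds.* Choose $\varepsilon$ so that the expression in (8) is at most $2\mathcal R_n$. Put $B=B_\varepsilon$ and $\theta=\sqrt{D(B)/m}$. The approximation condition at $\lambda=(\varepsilon/C_1)^{1/w}$ gives a pair $(f_0,\alpha_0)$ with

$$\operatorname{Reg}(q_{f_0},\alpha_0)\le2\varepsilon,\qquad\|f_0\|\le2B.\tag{21}$$

For (a), take $k=4D(B)$. By (4), $f_0\in\mathcal F_k$. Apply Theorem 4.2 and use $\rho(2\theta)\le2\rho(\theta)$.

For (c), take $\lambda=\kappa r(D(B))/B^2$. By (21), $\mathcal A(\lambda)\le2\varepsilon+2\kappa r(D(B))$. Since $\rho(\theta)\le2\mathcal R_n<C_0$, we have $\theta\le2\mathcal R_n/C_0<1$. Therefore

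$$r(D(B))\le\rho(\theta)+C_0\theta^2\Big\{\log(e+\theta^{-2})+\log\frac1\gamma\Big\}\le C\mathcal R_n+\frac{4\mathcal R_n^2}{C_0}\log\frac1\gamma.$$

Now apply Theorem 4.1(a).

For (d), we use two approximation results for $s>p/2$, with constants depending on the kernel.

- Every $f\in\mathcal H$ is within $C_KN^{-s/p}\|f\|$ of a member of $\mathcal G_N$ in the supremum norm (Birman and Solomjak, 1967).
- The Gelfand widths satisfy $\omega_k\asymp k^{1/2-s/p}$ (see Vybíral, 2008). Hence $D(B)\asymp1+B^{p/s}$.

We can thus choose $N\le C_KD(B)$, depending only on $B$ and the kernel, such that some $g\in\mathcal G_N$ has $\|f_0-g\|_\infty\le1/4$. If $S(4ag(x))>0$, then $af_0(x)>-1/2$. It follows that $q_{f_0}\ge q_{4g}/8$. By (10) and (21), $\operatorname{Reg}(q_{4g},\alpha_0)\le16\varepsilon$. Theorem 4.2 and Proposition 3.2 finish the proof of (d).

*Lower bound.* Now put $\varepsilon=\mathcal R_n/2$, $B=B_\varepsilon$, $D=D(B)$ and $\theta=\sqrt{D/m}$. Then $\omega_0B\ge1$, and (8) gives $\rho(\theta)\ge\varepsilon$.

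*Step 1: covariates.* We find $N\ge D/16$ distinct points $x_1,\dots,x_N$ with the following property. For at least $7/8$ of the vectors $\sigma\in\{-1,1\}^N$, some $f_\sigma\in\mathcal H$ has

$$f_\sigma(x_j)=\sigma_j\ \text{ for all }j,\qquad\|f_\sigma\|^2\le2B^2.\tag{22}$$

If $D\le8$, take one point with $K(x_1,x_1)\ge\omega_0^2/2$, and put $f_\sigma=\sigma_1K(x_1,\cdot)/K(x_1,x_1)$.

If $D\ge9$, take $N=\lfloor(D-1)/8\rfloor$. By minimality of $D$,

$$B^2\omega_{N-1}^2\ge B^2\omega_{D-1}^2>D-1\ge8N.$$

The supremum of the Gram determinants of $N$ points is therefore positive, and it is finite. Choose points whose Gram matrix $\mathbf K$ has determinant at least half this supremum.

The squared distance from $K(x_j,\cdot)$ to the span of the other $N-1$ functions is $1/(\mathbf K^{-1})_{jj}$. Replacing $x_j$ by any other point can at most double the determinant, so this squared distance is at least $\omega_{N-1}^2/2$. Hence

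$$\operatorname{tr}\mathbf K^{-1}\le2N/\omega_{N-1}^2\le B^2/4.$$

The least squared norm of an interpolant of $\sigma$ is $\sigma^\top\mathbf K^{-1}\sigma$, whose average over $\sigma$ is $\operatorname{tr}\mathbf K^{-1}$. Markov's inequality gives the required property.

*Step 2: outcomes.* Multiply a maximizer in (2) by a suitable factor of at most $1/16$. This gives a function $z$ with

$$0\le z\le\frac1{16},\qquad\|z\|_2\le\frac\theta{16},\qquad\delta:=\frac14\int_0^1(C_0+L)z=\frac\varepsilon{64}.$$

Under $P_\sigma$, let $X$ be uniform on the $N$ points and let $\pi(1\mid x)=c$. Given $X=x_j$, the outcome $R(a)$ is independent of $A$ and is generated as follows. A label $u\in(0,1)$ is drawn from the sub-probability density

$$\frac\gamma4\{1-\sigma_j\mathbb I(a=1)z(u)\},$$

and $R(a)=-L(u)$. With the remaining probability, $R(a)=C_0$. Each density is at most $\gamma/2$, so Assumption 2.2 holds.

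Under every rule, the probability of an outcome below $C_0$ is at most $\gamma$. Thus $\alpha=C_0$ is always optimal, and

$$\operatorname{Reg}(d)=\frac\delta N\sum_{j=1}^N\mathbb I\{d(x_j)\ne\sigma_j\}.\tag{23}$$

If $\sigma$ satisfies (22), comparison with $f=0$ and with $f=f_\sigma$ gives

$$\mathcal A(\lambda)\le\min\{\varepsilon,\lambda B^2\}\le\varepsilon^{1-w}(\lambda B^2)^w=C_1\lambda^w.$$

So $P_\sigma\in\mathcal P$ for these $\sigma$.

*Step 3: testing.* We use Assouad's argument (Tsybakov, 2009). Flipping $\sigma_j$ changes only the outcome distribution at $(x_j,1)$. The two label densities differ in absolute value by $\gamma z/2$ and are at least $\gamma/8$. The remaining atom has mass at least $1/2$. The chi-squared divergence between the two outcome distributions is therefore at most $3\gamma\|z\|_2^2$.

The Kullback–Leibler divergence between the two samples is then at most

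$$\frac{nc}N\cdot\frac{3\gamma\theta^2}{256}=\frac{3D}{256N}<\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniformly distributed $\sigma$, any estimator misidentifies each $\sigma_j$ with probability at least $1/4$. By (23), its average expected regret is at least $\delta/4$.

The vectors that fail (22) contribute at most $\delta/8$ to this average. Hence some $P_\sigma\in\mathcal P$ has expected regret at least $\delta/8=\mathcal R_n/1024$. ∎

### A.7 Proof of Corollary 5.1

By (3), $\rho(\theta)\asymp\gamma^{-1/\nu}\min(\theta,1)^{2\beta}$. For $\varepsilon\le1$, we have $D(B_\varepsilon)\asymp\varepsilon^{-\zeta(1-w)/w}$. The second term in (8) is therefore of order

$$\min\big\{\gamma^{-1/\nu}m^{-\beta}\varepsilon^{-\zeta\beta(1-w)/w},\ \gamma^{-1/\nu}\big\}.$$

This expression is nonincreasing in $\varepsilon$, and it equals $\varepsilon$ when $\varepsilon$ is the right side of (9). This proves (9). For a general bounded kernel, (4) gives the upper bound with $\zeta=1$.

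For the Gaussian kernel on $\mathbb R^p$, choose $N$ points so far apart that their Gram matrix has operator norm at most two. The squared norms of the projections of the functions $K(x_j,\cdot)$ onto any $k$-dimensional subspace then sum to at most $2k$. Hence $\omega_k^2\ge1-2k/N$ for every $N$. So $\omega_k=1$ and $D(B)\asymp1+B^2$. The Sobolev case was given in Section A.6. If $\dim\mathcal H<\infty$, then $1\le D(B)\le\dim\mathcal H$. ∎

## References

Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G. and Zhivotovskiy, N. (2024). Majority-of-three: The simplest optimal learner? *Conference on Learning Theory*.

Binev, P., Cohen, A., Dahmen, W. and DeVore, R. (2014). Classification algorithms using adaptive partitioning. *Annals of Statistics*, 42.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2.

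Blanchard, G., Bousquet, O. and Massart, P. (2008). Statistical performance of support vector machines. *Annals of Statistics*, 36.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334.

Burgh, J. and Melo, E. (2026). Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44.

Edelsbrunner, H., O'Rourke, J. and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15.

Fan, Y., Qi, Y. and Xu, G. (2025). Policy learning with $\alpha$-expected welfare. arXiv:2505.00256.

Holland, M. J. and Haress, E. M. (2020). Learning with CVaR-based feedback under potentially heavy tails. arXiv:2006.02001.

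Holmstedt, T. (1970). Interpolation of quasi-normed spaces. *Mathematica Scandinavica*, 26.

Mulumudi, D. K., Manupriya, P., Aminian, G. and Raj, A. (2026). On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053.

Qi, Z., Pang, J.-S. and Liu, Y. (2023). On robustness of individualized decision rules. *Journal of the American Statistical Association*, 118. arXiv:1903.04367.

Scott, C. and Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vybíral, J. (2008). Widths of embeddings in function spaces. *Journal of Complexity*, 24.

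Wan, Y., Li, Y. and Wu, X. (2026). Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620.

Wang, K., Kallus, N. and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. arXiv:2302.03201.

Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107.

Zhou, X., Mayer-Hamblett, N., Khan, U. and Kosorok, M. R. (2017). Residual weighted learning for estimating individualized treatment rules. *Journal of the American Statistical Association*, 112.
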